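# A few cuts are pretty good

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance from a multipartite quantum state to the product or separable states is defined by a hard optimization, and with many parties the product of the marginals is a poor substitute for the optimizer. We show that the marginals on the two sides of a few bipartitions are enough to bound it. For every finite-dimensional $n$-party state, pure or mixed, the regularized relative entropy of entanglement is at most twice the total mutual information across any family of cuts that separates all parties. The same bound holds for the Petz–Rényi divergence of order $1/2$ to the closest product state. Only $\lceil\log_2 n\rceil$ cuts are needed, and the local dimensions do not enter. For fixed $\alpha\in(0,1)$ and local dimension $d$, we also show that the Rényi mutual information, averaged over all cuts, determines the Rényi divergence to the closest product state up to a factor $O(\log(nd))$. Both logarithms are necessary.

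## 1 Introduction

Basic measures of multipartite correlation and entanglement are minimizations such as

$$
G_\alpha(\rho)=\min_{\sigma_1,\dots,\sigma_n}D_\alpha(\rho\,\|\,\sigma_1\otimes\cdots\otimes\sigma_n),
\qquad
E_R(\rho)=\min_{\sigma\ \text{separable}}D(\rho\|\sigma).
$$

Here $\rho$ is a state of $n$ finite-dimensional systems, and separable means fully separable. The second quantity is the relative entropy of entanglement [3]. We write $E_R^\infty$ for its regularization.

When a single tensor factor is optimized and $\alpha\in(0,1)$, Schmitt, Jiang, Li and Renes [1] showed that the marginal is optimal up to a factor $1/\alpha$. With $n$ factors, the one-party marginals can lose a factor of order $n$. If all parties hold the same fair bit, the product of the marginals gives $(n-1)\log2$, whereas the all-zero state gives $\frac{\alpha}{1-\alpha}\log2$.

This note shows that marginals still control the optimization if they are taken on the two sides of a cut. For $S\subseteq[n]$, put

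$$
I_\alpha(S)=D_\alpha(\rho\,\|\,\rho_S\otimes\rho_{S^c}),\qquad I(S)=D(\rho\,\|\,\rho_S\otimes\rho_{S^c}).
$$

Call cuts $S_1,\dots,S_m$ *separating* if any two parties lie on opposite sides of at least one of them. The binary digits of the party labels give $\lceil\log_2n\rceil$ separating cuts.

The first main result (Theorem 3.4) states that, for every state and every separating family,

$$
\max\{E_R^\infty(\rho),\,G_{1/2}(\rho)\}\le2\sum_{\ell=1}^m I(S_\ell).\tag{1}
$$

Both quantities are therefore at most $2\lceil\log_2n\rceil$ times the largest bipartite mutual information, in every dimension. The bound extends to $E_R$ itself with an additive constant and a logarithmic term. It also yields a structure theorem: up to a small error, a state with little mutual information across these cuts is dominated by a sum of few product states.

The second main result (Theorem 4.3) has the same divergence on both sides. For $\alpha\in(0,1)$ and local dimensions at most $d$,

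$$
\alpha^2\max_S I_\alpha(S)\le G_\alpha(\rho)\le O_\alpha\big(\log(nd)\big)\,\mathbb E_S\,I_\alpha(S),\tag{2}
$$

where $S$ is a uniformly random subset. The left inequality is immediate from [1], and the right one is new. The factors $\log n$ and $\log(nd)$ have the optimal order.

We outline the proofs. For (1), we approximate $\rho$ by squares of mixtures of square roots of product states. The resulting correlation measure grows by at most $2I(S)$ when all blocks of a partition are split along $S$, however many blocks there are. For (2), we regard $\sqrt\rho$ as a pure state. We then prove that a pure state accepted by the product test with probability $p$ has fidelity at least $p^{O(\log(nd))}$ with a product state.

The chain rule bounds $E_R$ by a sum of $n-1$ mutual informations, and we know of no earlier dimension-free bound with sublinear growth. For three-party pure states, see [4]. Related structure theorems for classical distributions follow by conditioning on some of the variables [5]. The quantum form of that method [6] loses powers of the local dimension. Passing to pure states does not help with (1), since every purification or pure-state decomposition can be far more entangled than the mutual information suggests [7].

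An essential ingredient of (1) is the recent theorem that the injective tensor norm is multiplicative under conjugate pairing [2]. Refining one cut at a time is reminiscent of Razborov's bound on submodular complexity measures [8].

The product test is due to Harrow and Montanaro [9], and the induction over parties follows Soleimanifar and Wright [10]. Its optimal dimension-free analysis [11] gives no fidelity guarantee when $p\le1/2$. The tolerant tester of [12] uses tests on more than two copies. The connection between $\sqrt\rho$ and the order-$1/2$ mutual information appears in [13].

## 2 Preliminaries

All systems are finite-dimensional, logarithms are natural, and $H$ denotes entropy. Powers of positive semidefinite operators are taken on the support. We use

$$
D(\rho\|\omega)=\operatorname{tr}[\rho(\log\rho-\log\omega)],\qquad
D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}[\rho^\alpha\sigma^{1-\alpha}],
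$$

where $\omega\ge0$ need not be normalized. In a tensor product of two $n$-party operators, party $i$ holds both $i$-th systems. With this convention, $E_R^\infty(\rho)=\lim_kE_R(\rho^{\otimes k})/k$.

Let $\alpha\in(0,1)$ and $a=\alpha/(1-\alpha)$. Monotonicity in the order and the identity $D_\alpha(\rho\|\sigma)=aD_{1-\alpha}(\sigma\|\rho)$ give, for states,

$$
\min\{1,a\}\,D_{1/2}\le D_\alpha\le\max\{1,a\}\,D_{1/2}.\tag{3}
$$

The theorem of [1] says that $D_\alpha(\rho_{AB}\|\tau_A\otimes\rho_B)\le\frac1\alpha D_\alpha(\rho_{AB}\|\tau_A\otimes\sigma_B)$ for all states $\tau_A,\sigma_B$. Applied to each side of a cut in turn, it gives

$$
\alpha^2I_\alpha(S)\le D_\alpha(\rho\,\|\,\sigma_S\otimes\sigma_{S^c})\quad\text{for all states }\sigma_S,\sigma_{S^c}.\tag{4}
$$

We also need the substate theorem [14]. For states $\rho,\omega$ with $D(\rho\|\omega)<\infty$ and $\delta\in(0,1)$, there is a state $\tilde\rho$ with

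$$
\|\rho-\tilde\rho\|_1\le2\sqrt\delta,\qquad
\tilde\rho\le(1-\delta)^{-1}e^{(D(\rho\|\omega)+1)/\delta}\,\omega.\tag{5}
$$

By rescaling, this remains true when $\operatorname{tr}\omega\le1$.

For an operator $M\ge0$ on $A_1\cdots A_n$, define

$$
N(M)=\max_{\sigma\text{ product state}}\operatorname{tr}[M\sqrt\sigma]
=\max_{\|X_i\|_2\le1}\big|\operatorname{tr}[M(X_1\otimes\cdots\otimes X_n)]\big|.\tag{6}
$$

To see that the two maxima agree, put $X=\bigotimes_iX_i$. The polar decomposition and Cauchy–Schwarz give $|\operatorname{tr}[MX]|^2\le\operatorname{tr}[M|X|]\operatorname{tr}[M|X^\dagger|]$. Both $|X|$ and $|X^\dagger|$ are square roots of subnormalized product states.

## 3 Mutual-information bound

The proof of (1) uses three lemmas.

**Lemma 3.1** (cf. [2]). *For $M\ge0$ on $A_1\cdots A_n$ and $M'\ge0$ on $B_1\cdots B_n$,*

$$
N(M\otimes M')=N(M)N(M').
$$

For $M=|T\rangle\langle T|$, the number $N(M)$ is the injective norm of $T\otimes\bar T$, so this is the multiplicativity under conjugate pairing of [2]. We need operators of arbitrary rank. Appendix A contains a full proof, for completeness and without a claim of priority.

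Let $\mathcal K$ be the convex hull of the square roots of product states. Define

$$
C(\rho)=\min_{\xi\in\mathcal K}D(\rho\|\xi^2),\qquad
\underline C(\rho)=H(\rho)+2\sup_{M>0}\big\{\operatorname{tr}[\rho\log M]-\log N(M)\big\}.
$$

By continuity, the supremum may include any $M\ge0$ whose support contains that of $\rho$. The quantity $\underline C$ comes from the variational formula for the measured relative entropy [15]. Pairing such a superadditive quantity with a subadditive one is a device also used in [16].

Operator convexity of the square gives

$$
\xi=\sum_yq_y\sqrt{\sigma^{(y)}}\quad\Longrightarrow\quad\xi^2\le\sum_yq_y\sigma^{(y)}.\tag{7}
$$

In particular $\operatorname{tr}\xi^2\le1$ on $\mathcal K$. From (7), and from the choice $M=\sqrt\rho$, we obtain

$$
E_R(\rho)\le C(\rho),\qquad 0\le G_{1/2}(\rho)\le\underline C(\rho).\tag{8}
$$

**Lemma 3.2.** *Every state satisfies*

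$$
\underline C\le C\le\underline C+2\log(1+\underline C)+10.\tag{9}
$$

*Moreover, $C(\rho^{\otimes k})/k$ and $\underline C(\rho^{\otimes k})/k$ have a common limit $C^\infty(\rho)$, and $\underline C\le C^\infty\le C$.*

*Proof.* For $\xi\in\mathcal K$ we have $D(\rho\|\xi^2)=H(\rho)+2D(\rho\|\xi)$. Measuring in the eigenbasis of $M$ shows that $D(\rho\|\xi)\ge\operatorname{tr}[\rho\log M]-\log\operatorname{tr}[M\xi]$. Since $\operatorname{tr}[M\xi]\le N(M)$, the first inequality follows.

For the second, optimize the scale of $M$ to write

$$
\tfrac12\big(\underline C-H(\rho)\big)=\sup_{M>0}\min_{\xi\in\mathcal K}\big\{\operatorname{tr}[\rho\log M]+1-\operatorname{tr}[M\xi]\big\}.
$$

The expression is concave in $M$ and affine in $\xi$, and $\mathcal K$ is compact. Sion's minimax theorem gives one $\xi\in\mathcal K$ such that

$$
\operatorname{tr}[\rho\log M]+1-\operatorname{tr}[M\xi]\le\tfrac12\big(\underline C-H(\rho)\big)\quad\text{for all }M>0.\tag{10}
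$$

Letting $M$ grow on the kernel of $\xi$ shows that $\operatorname{supp}\rho\subseteq\operatorname{supp}\xi$. Put $\Delta=D(\rho\|\xi^2)\ge C$.

For $b\in\mathbb Z$, let $\Pi_b$ be the spectral projector of $\xi^2$ for the interval $(e^{-b-1},e^{-b}]$. Let $\rho'=\sum_b\Pi_b\rho\Pi_b$. Diagonalize $\rho=\sum_xp_x|x\rangle\langle x|$, and give the pair $(x,b)$ the distribution $p_x\langle x|\Pi_b|x\rangle$. Then

$$
\Delta+H(\rho)-1\le\mathbb E\,b\le\Delta+H(\rho).\tag{11}
$$

The operator $M=\sum_be^{b/2}\Pi_b\rho\Pi_b$ satisfies $\operatorname{tr}[M\xi]\le1$ and $\operatorname{tr}[\rho\log M]=\frac12\mathbb E\,b-H(\rho')$. Inserting it in (10) and using (11) gives

$$
\Delta\le\underline C+1+2\big(H(\rho')-H(\rho)\big).\tag{12}
$$

The state $\rho'$ is a mixture of pure states whose weights are the probabilities of $(x,b)$. Hence

$$
H(\rho')-H(\rho)\le H(b|x)\le H(Z),\qquad Z=b-\lfloor\log(1/p_x)\rfloor.
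$$

By (11), $\mathbb EZ\le\Delta+1$. Also,

$$
\mathbb E\max\{-Z,0\}\le\mathbb E\,e^{-Z-1}\le\sum_be^{-b-1}\operatorname{tr}\Pi_b\le\operatorname{tr}\xi^2\le1.
$$

Thus $\mathbb E|Z|\le\Delta+3$. Comparing $|Z|$ with a geometric distribution, and adding one bit for the sign, gives $H(Z)\le\log(2e(\Delta+4))$. Therefore (12) implies

$$
\Delta\le\underline C+2\log(\Delta+4)+4.4.
$$

Since $2\log(\Delta+4)\le\Delta/4+3.2$, it follows that $\Delta+4\le15(1+\underline C)$. Substituting this back proves (9).

Finally, $C$ is subadditive on tensor products, and $\underline C$ is superadditive by Lemma 3.1. On $\rho^{\otimes k}$ they differ by $O(\log k)$, by (9). Fekete's lemma gives the remaining claims. ∎

For a partition $\mathcal P$ of $[n]$, let $C_{\mathcal P}$ denote $C$ with the blocks of $\mathcal P$ as parties, and likewise for $\underline C$ and $C^\infty$. Let $\mathcal P\wedge S$ be obtained by splitting each block $B$ into $B\cap S$ and $B\cap S^c$. The next lemma is the central step.

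**Lemma 3.3.** *For every state $\rho$, partition $\mathcal P$ and cut $S$,*

$$
C^\infty_{\mathcal P\wedge S}(\rho)\le C^\infty_{\mathcal P}(\rho)+2I(S).
$$

*Proof.* Regard $\rho_S$ as a state of the parties $B\cap S$, $B\in\mathcal P$, where an empty intersection is a trivial system. Treat $\rho_{S^c}$ in the same way.

If $\xi_S$ and $\xi_{S^c}$ are feasible for these two states, their tensor product is feasible for $C_{\mathcal P\wedge S}(\rho)$. Moreover,

$$
D(\rho\,\|\,\xi_S^2\otimes\xi_{S^c}^2)=I(S)+D(\rho_S\|\xi_S^2)+D(\rho_{S^c}\|\xi_{S^c}^2).
$$

Consequently,

$$
C_{\mathcal P\wedge S}(\rho)\le I(S)+C_{\mathcal P}(\rho_S)+C_{\mathcal P}(\rho_{S^c}).\tag{13}
$$

Next, restrict the supremum defining $\underline C_{\mathcal P}(\rho)$ to operators $M_S\otimes M_{S^c}$. Lemma 3.1, with one party for each block of $\mathcal P$, gives $N(M_S\otimes M_{S^c})=N(M_S)N(M_{S^c})$. Since $H(\rho)=H(\rho_S)+H(\rho_{S^c})-I(S)$, we get

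$$
\underline C_{\mathcal P}(\rho_S)+\underline C_{\mathcal P}(\rho_{S^c})\le\underline C_{\mathcal P}(\rho)+I(S).\tag{14}
$$

Apply (13) and (14) to $\rho^{\otimes k}$, divide by $k$, and let $k\to\infty$. By Lemma 3.2 both become inequalities for $C^\infty$, and adding them proves the claim. ∎

We can now prove the first main result.

**Theorem 3.4.** *Let $\rho$ be a finite-dimensional $n$-party state, let $S_1,\dots,S_m$ be separating cuts, and put $\Sigma=\sum_\ell I(S_\ell)$.*

*(a) For every $\alpha\in(0,1)$,*

$$
G_\alpha(\rho)\le2\max\Big\{1,\frac{\alpha}{1-\alpha}\Big\}\,\Sigma.
$$

*(b) The relative entropy of entanglement satisfies*

$$
E_R^\infty(\rho)\le2\Sigma,\qquad E_R(\rho)\le2\Sigma+2\log(1+2\Sigma)+10.
$$

*(c) For every $\varepsilon\in(0,1)$ there are product states $\sigma^{(1)},\dots,\sigma^{(L)}$ and an operator $\hat\rho$ such that*

$$
\|\rho-\hat\rho\|_1\le\varepsilon,\qquad0\le\hat\rho\le\sum_{y=1}^L\sigma^{(y)},\qquad\log L=O\Big(\frac{1+\Sigma}{\varepsilon^2}\Big).
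$$

*The implied constant is absolute.*

*Proof.* For the partition with one block, $\xi=\sqrt\rho$ is feasible, so $C^\infty$ vanishes. Splitting successively along $S_1,\dots,S_m$ produces the partition into single parties. Lemmas 3.2 and 3.3 therefore give

$$
\underline C(\rho)\le C^\infty(\rho)\le2\Sigma,\qquad C(\rho)\le2\Sigma+2\log(1+2\Sigma)+10.\tag{15}
$$

Part (a) follows from (8) and (3). Part (b) follows from (8), applied to $\rho$ and to its tensor powers.

For (c), let $\xi=\sum_yq_y\sqrt{\sigma^{(y)}}$ attain $C(\rho)$. Put

$$
\delta=\varepsilon^2/25,\qquad K=(1-\delta)^{-1}e^{(C(\rho)+1)/\delta},\qquad L=\lceil K/\delta\rceil.
$$

By (5) there is a state $\tilde\rho\le K\xi^2$ with $\|\rho-\tilde\rho\|_1\le2\sqrt\delta$. The operator inequality lets us write $\sqrt{\tilde\rho}=\sqrt K\,\xi V$ with $\|V\|_\infty\le1$.

Draw $L$ indices independently from $q$, and let $\hat\xi$ be the average of the corresponding square roots. Each has Hilbert–Schmidt norm one, so $\mathbb E\|\hat\xi-\xi\|_2^2\le1/L$. Fix a sample meeting this bound and relabel it $1,\dots,L$.

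Set $W=\sqrt K\,\hat\xi V$ and $\hat\rho=WW^\dagger$. Then $\|W-\sqrt{\tilde\rho}\|_2\le\sqrt\delta$, which gives $\|\hat\rho-\tilde\rho\|_1\le3\sqrt\delta$ and hence $\|\rho-\hat\rho\|_1\le\varepsilon$. By (7),

$$
\hat\rho\le K\hat\xi^2\le\frac KL\sum_{y=1}^L\sigma^{(y)}\le\sum_{y=1}^L\sigma^{(y)}.
$$

The bound on $L$ follows from (15). ∎

**Remark 3.5.** Part (c) has a converse at the level of smooth max-information. If $\hat\rho$ is dominated by a sum of $L$ product states with average $\bar\sigma$, then $\hat\rho\le L^2\,\bar\sigma_S\otimes\bar\sigma_{S^c}$ for every cut $S$.

**Remark 3.6** (Tightness of the mutual-information bound). Each of $G_\alpha$, $E_R$ and $E_R^\infty$ can exceed $\max_SI(S)$ by a factor $\Omega(\log n)$.

*Proof.* We use the well-studied determinant state $\psi$ [2, 17, 18], the antisymmetric unit vector in $(\mathbb C^n)^{\otimes n}$. Its marginal on $S$ is maximally mixed on the antisymmetric subspace. Hence

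$$
I(S)=2\log\binom n{|S|}\le2n\log2.
$$

Hadamard's inequality gives $\langle\psi|\sigma|\psi\rangle\le1/n!$ for every separable $\sigma$. By Jensen's inequality, $G_\alpha(\psi)$ and $E_R(\psi)$ are at least $\log n!$, and $N(\psi)\le(n!)^{-1/2}$.

A pure product state is its own square root. Lemma 3.1 therefore bounds the overlap of $\psi^{\otimes k}$ with any separable state by $N(\psi)^k$. Thus $E_R^\infty(\psi)\ge\frac12\log n!$. ∎

Two copies of a fair bit show that the constant $2$ in (1) cannot be lowered below $1$. We do not know its best value.

## 4 Rényi bound

To prove (2), we first consider pure states. Write $\psi$ also for the projector onto $|\psi\rangle$, and let $\Lambda(\psi)$ be the largest squared overlap of $\psi$ with a product unit vector.

On two copies of the system, let $\Pi$ be the tensor product of the projectors onto the parties' symmetric subspaces. The product test [9] accepts a state $\omega$ with probability

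$$
\mathrm{PT}(\omega)=\operatorname{tr}[\Pi\,\omega^{\otimes2}]=\mathbb E_S\operatorname{tr}[\omega_S^2].
$$

The second expression shows that $\mathrm{PT}$ is convex.

**Lemma 4.1.** *Every multipartite state $\omega$ of rank at most $d$ has a decomposition $\omega=\sum_{y=0}^{6d}p_y\phi_y$ into pure states such that*

$$
\mathrm{PT}(\omega)\le p_0\,\mathrm{PT}(\phi_0)+\frac34\sum_{y\ge1}p_y\,\mathrm{PT}(\phi_y).\tag{16}
$$

*Proof.* Divide a circle of length one into half-open arcs whose lengths are the nonzero eigenvalues of $\omega$. Choose a uniformly random pair of antipodal points, and let $j,k$ be the arcs containing them. In terms of the eigenvectors, $\omega$ is the average of $\frac12(|j\rangle\langle j|+|k\rangle\langle k|)$.

The endpoints of the arcs divide the circle of antipodal pairs into at most $d$ intervals, and $\{j,k\}$ is constant on each. Only an arc longer than $1/2$ can give $j=k$. Therefore

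$$
\omega=p_0\phi_0+\sum_eq_e\,R_e/2,
$$

where $\phi_0$ is pure and the $R_e$ are at most $d$ projectors of rank two.

Decompose $R_e/2$ uniformly into the six Pauli eigenstates $\phi_{e,s}$ on its range. With $F$ the swap of the two full copies,

$$
\frac16\sum_s\phi_{e,s}^{\otimes2}=\frac13\,R_e^{\otimes2}\,\frac{1+F}2.
$$

Since $F\Pi=\Pi$, we obtain $\frac16\sum_s\mathrm{PT}(\phi_{e,s})=\frac43\,\mathrm{PT}(R_e/2)$. Convexity now gives (16). ∎

**Lemma 4.2.** *Let $n,d\ge2$. Every pure state $\psi$ of $n$ parties with local dimensions at most $d$ satisfies*

$$
\Lambda(\psi)\ge\mathrm{PT}(\psi)^{14\log(nd)}.
$$

*Proof.* We prove by induction on $n\ge1$ that, for every $r\ge1$,

$$
\mathrm{PT}(\psi)^r\le\big(1+6d(3/4)^r\big)^n\Lambda(\psi),\qquad4\,\mathrm{PT}(\psi)-3\le\Lambda(\psi).\tag{17}
$$

For one party, $\mathrm{PT}=\Lambda=1$.

For the inductive step, let $\omega=\operatorname{tr}_{A_1}\psi$, which has rank at most $d$. Complementary marginals of $\psi$ have equal purity, so $\mathrm{PT}(\psi)=\mathrm{PT}(\omega)$. Decompose $\omega$ as in Lemma 4.1. Since $p_y\phi_y\le\omega$, there is a vector $v_y$ on $A_1$ with $\|v_y\|\le1$ and $\langle v_y|\psi\rangle=\sqrt{p_y}\,|\phi_y\rangle$. Hence

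$$
p_y\Lambda(\phi_y)\le\Lambda(\psi)\quad\text{for every }y.\tag{18}
$$

Jensen's inequality applied to (16) gives

$$
\mathrm{PT}(\psi)^r\le p_0\,\mathrm{PT}(\phi_0)^r+(3/4)^r\sum_{y=1}^{6d}p_y\,\mathrm{PT}(\phi_y)^r.
$$

The induction hypothesis and (18) prove the first claim in (17). For the second, use $\mathrm{PT}(\phi_y)\le1$ in (16):

$$
4\,\mathrm{PT}(\psi)-3\le p_0\big(4\,\mathrm{PT}(\phi_0)-3\big)\le p_0\Lambda(\phi_0)\le\Lambda(\psi).
$$

Now put $p=\mathrm{PT}(\psi)$ and $r=\log(6nd)/\log(4/3)$. Then (17) gives $\Lambda(\psi)\ge\max\{p^r/e,\,4p-3\}$. If $p\le7/8$, then $p^8\le1/e$. If $p\ge7/8$, then $p^8\le4p-3$ by convexity. In both cases $\Lambda(\psi)\ge p^{r+8}$. Finally, $r+8\le14\log(nd)$ whenever $nd\ge4$. ∎

The second main result follows by applying this lemma to $\sqrt\rho$.

**Theorem 4.3.** *Let $n,d\ge2$, and let $\rho$ be an $n$-party state with local dimensions at most $d$. For $\alpha\in(0,1)$, put $\kappa_\alpha=\max\{\frac\alpha{1-\alpha},\frac{1-\alpha}\alpha\}$. Then*

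$$
\alpha^2\max_SI_\alpha(S)\le G_\alpha(\rho)\le28\,\kappa_\alpha\log(nd^2)\;\mathbb E_S\,I_\alpha(S),
$$

*where $S$ is uniform over the subsets of $[n]$.*

*Proof.* The left inequality follows from (4).

For the right one, regard $\Psi=\sqrt\rho$ as a unit vector in the tensor product of the local Hilbert–Schmidt spaces. These have dimensions at most $d^2$. By (6),

$$
\Lambda(\Psi)=N(\sqrt\rho)^2=e^{-G_{1/2}(\rho)}.
$$

The unit vector $\sqrt{\rho_S}\otimes\sqrt{\rho_{S^c}}$ is a product across $S$, and its squared overlap with $\Psi$ is $e^{-I_{1/2}(S)}$. The marginal $\Psi_S$ therefore has an eigenvalue at least this large. It follows that

$$
\mathrm{PT}(\Psi)\ge\mathbb E_S\,e^{-2I_{1/2}(S)}\ge e^{-2\,\mathbb E_SI_{1/2}(S)}.
$$

Lemma 4.2 proves the claim for $\alpha=1/2$. Applying (3) to both sides proves it for the other orders. ∎

**Remark 4.4** (Sandwiched divergence). For $\alpha\in(0,1)$ one has $\alpha D_\alpha\le\tilde D_\alpha\le D_\alpha$ [19], and the theorem of [1] also holds for $\tilde D_\alpha$. Theorem 3.4(a) therefore holds unchanged for the sandwiched divergence. Theorem 4.3 holds for it with an extra factor $1/\alpha$ on the right.

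**Remark 4.5** (Tightness of the Rényi bound). For fixed $\alpha\in(0,1)$, a factor of order $\log(nd)$ is necessary. This is so even for classical states, and even if the average over cuts is replaced by the maximum. In particular, no dimension-free bound on $G_{1/2}$ as in (1) holds with $I_\alpha$ in place of $I$.

*Proof.* Let $n$ be divisible by three, and arrange the parties in disjoint triangles. Choose one of the $n$ edges uniformly. Give both its endpoints the same uniform symbol from $\{1,\dots,d-1\}$, and give every other party the symbol $0$. Call this state $\rho$.

Every cut leaves an edge of each triangle uncut, so one of its sides contains at least $n/6$ edges. Conditioned on the chosen edge lying in that side, the state is a product across the cut. The divergence $D_{1/2}$ from $\rho$ to this conditioned state is at most $\log6$. By (4), $I_{1/2}(S)\le4\log6$ for every $S$.

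By data processing, $G_{1/2}(\rho)$ is attained at a classical product state $\sigma$. Let $q_i$ be the probability under $\sigma$ that party $i$ has a nonzero symbol, and let $s=\sum_iq_i$. Cauchy–Schwarz over the symbols gives

$$
\sqrt{n(d-1)}\,\operatorname{tr}[\sqrt\rho\sqrt\sigma]
\le\sum_{\text{edges }ij}\sqrt{q_iq_j}\prod_{l\ne i,j}\sqrt{1-q_l}
\le s\,e^{1-s/2}\le2.
$$

Thus $G_{1/2}(\rho)\ge\log(n(d-1)/4)$. The other orders follow from (3). ∎

## 5 AI statement

This note, including its proofs, was written by an AI system.

## Appendix A: Multiplicativity

We prove Lemma 3.1. The first step evaluates the marginal of an optimizer.

**Lemma A.1.** *Let $M,M'\ge0$ be nonzero, let $\sigma=\bigotimes_i\sigma_{A_iB_i}$ attain $\lambda=N(M\otimes M')$, and let $\mu=\operatorname{tr}_B\sigma$. For every product operator $\tau=\bigotimes_i\tau_{A_i}\ge0$ whose support contains that of $\mu$,*

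$$
2\log\lambda\le\log N(M\otimes M'\otimes M')+\log\operatorname{tr}[M\sqrt\tau]+\tfrac12D(\mu\|\tau).
$$

*Proof.* Write $X=\sqrt\sigma=\bigotimes_iX_i$ and define

$$
f(z)=\operatorname{tr}\big[(M\otimes M')(\tau^{z/4}\mu^{-z/4}\otimes1_B)X\big].
$$

This function is entire and bounded on $0\le\operatorname{Re}z\le1$. By (6), $|f|\le\lambda=f(0)$ on the imaginary axis.

With the other factors of $X$ fixed, $\operatorname{tr}[(M\otimes M')X]$ is a linear functional of the $i$-th factor. By (6) it has norm $\lambda$, attained at $X_i$. It therefore equals $Z\mapsto\lambda\operatorname{tr}[X_iZ]$. The product rule gives

$$
f'(0)=-\tfrac\lambda4D(\mu\|\tau).\tag{19}
$$

Reshape $X$ into a map $\hat X:A\otimes B\otimes B\to A$ by $\hat X_{a;\,a'bb'}=X_{ab,a'b'}$. Then $\hat X\hat X^\dagger=\mu$, so $\hat X=\sqrt\mu\,V$ for a tensor product $V$ of partial isometries. Define $v\in B\otimes B$ by $v_{bb'}=M'_{b'b}$. In this notation,

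$$
f(z)=\operatorname{tr}\big[M\,\tau^{z/4}\mu^{1/2-z/4}\,V(1_A\otimes|v\rangle)\big].
$$

On $\operatorname{Re}z=1$, Cauchy–Schwarz gives

$$
|f(z)|^2\le\operatorname{tr}[M\sqrt\tau]\;\operatorname{tr}\big[(M\otimes|v\rangle\langle v|)\,V^\dagger\sqrt\mu\,V\big].
$$

The operator $V^\dagger\sqrt\mu\,V$ is a tensor product of factors with Hilbert–Schmidt norm one. The entries of $|v\rangle\langle v|$ are those of $M'\otimes M'$, with the indices rearranged within each party. Such rearrangements preserve Hilbert–Schmidt norms. By (6), the second trace is thus at most $N(M\otimes M'\otimes M')$.

Put $\beta^2=\operatorname{tr}[M\sqrt\tau]\,N(M\otimes M'\otimes M')$. The three-lines theorem gives $|f(x)|\le\lambda^{1-x}\beta^x$ on $[0,1]$, with equality at $0$. Differentiating at $0$ and using (19) proves the lemma. ∎

The second step is a form of the conditioning argument of [6].

**Lemma A.2.** *Fix a system $Q$ of dimension $q$, an informationally complete measurement on $Q$ with $q^2$ outcomes, and $\varepsilon>0$. There is an $\eta>0$ with the following property for all large $k$. For every state on $Q_1\cdots Q_k$ there are disjoint sets $T,J\subseteq[k]$ with $|J|\ge\eta k$ and*

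$$
2H(Y)+\sum_{j\in J}H(Q_j|Y)-H(Q_J|Y)\le\varepsilon|J|,\tag{20}
$$

*where $Y$ lists the outcomes of measuring the systems in $T$.*

*Proof.* Let $Y_j$ be the outcome on $Q_j$. The measurement map has a linear left inverse, whose diamond norm we call $\gamma$. For any other system $R$, Pinsker's inequality shows that the state on $RQ_j$ is within trace distance $\delta=\gamma\sqrt{I(R:Y_j)/2}$ of the product of its marginals. The continuity bound for conditional entropy [20] then gives

$$
I(R:Q_j)\le2\delta\log q+(1+\delta)\log(1+\delta)-\delta\log\delta=:w\big(I(R:Y_j)\big).\tag{21}
$$

The function $w$ is concave, increasing and independent of $R$, and $w(0+)=0$. By Jensen's inequality, (21) survives classical conditioning and averaging.

Order the $k$ systems at random, and average all entropies below over this order. The function $h(m)=H(Q_k|Q_1\cdots Q_m)$ is nonincreasing and lies in $[-\log q,\log q]$.

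Fix an integer $r\ge2$ and put $m_0=\lfloor(k-1)/r^{2r}\rfloor$. One of the numbers $m=r^{2u}m_0$ with $0\le u<r$ satisfies

$$
h(m)-h(r^2m)\le\frac{2\log q}r.
$$

Let $R$ consist of the systems in positions $rm+1,\dots,rm+m$. Since $I(R:Y_1\cdots Y_{rm})\le m\log q$, the chain rule gives a $t<rm$ with $I(R:Y_{t+1}|Y)\le(\log q)/r$, where $Y=Y_1\cdots Y_t$. By (21), strong subadditivity and symmetry,

$$
H(Q_j|Y)\le h(m)+w\big((\log q)/r\big)\qquad(j>t).
$$

Take $T=\{1,\dots,t\}$ and $J=\{t+1,\dots,r^2m\}$. The chain rule and data processing give $H(Q_J|Y)\ge|J|\,h(r^2m)$. Also $H(Y)\le2rm\log q$ and $|J|\ge r(r-1)m$. The averaged left side of (20) is therefore at most

$$
|J|\Big(\frac{6\log q}{r-1}+w\big((\log q)/r\big)\Big).
$$

Choose $r$ so that the bracket is at most $\varepsilon$, and fix an order that does no worse than the average. Since $|J|\ge m_0$, we may take $\eta=r^{-2r}/2$. ∎

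*Proof of Lemma 3.1.* Tensor products of optimizers give $N(M\otimes M')\ge N(M)N(M')$. For the converse we may assume $M,M'\ne0$.

The sequence $c_k=\log N(M^{\otimes k})$ is superadditive and at most $k\log\|M\|_2$. Hence $c=\lim_kc_k/k=\sup_kc_k/k$ is finite. We claim that $c=c_1$.

Let $\sigma$ attain $N(M^{\otimes k})$. Apply Lemma A.2 to $\sigma$, with $Q_j$ the $j$-th copy of $A_1\cdots A_n$ and with a measurement that is a product over the $n$ parties. Let $p_y$ be the distribution of $Y$, and let $\sigma_{j|y}$ be the conditional state of $Q_j$. Define

$$
\pi_y=\bigotimes_{j\in J}\sigma_{j|y},\qquad\xi=\sum_yp_y\sqrt{\pi_y}.
$$

Both $\sigma$ and the measurement are products over the parties, and therefore so are $\xi$ and every $\sigma_{j|y}$. In particular,

$$
\operatorname{tr}[M^{\otimes J}\xi]\le N(M)^{|J|}.
$$

Since $\xi\ge p_y\sqrt{\pi_y}$ and the logarithm is operator monotone, (20) gives

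$$
D(\sigma_J\|\xi^2)\le2H(Y)+\sum_{j\in J}H(Q_j|Y)-H(Q_J)\le\varepsilon|J|.
$$

Now apply Lemma A.1 to $M^{\otimes J}$ and $M^{\otimes J^c}$, with $\tau=\xi^2$. It yields

$$
2c_k\le(2k-|J|)\,c+|J|\,c_1+\varepsilon|J|/2,
$$

and hence

$$
c-c_1\le\frac2\eta\Big(c-\frac{c_k}k\Big)+\frac\varepsilon2.
$$

Letting $k\to\infty$ and then $\varepsilon\to0$ gives $c=c_1$. Thus $N(M\otimes M)=N(M)^2$, and likewise for $M'$.

Finally, let $X=\bigotimes_iX_i$ attain $N(M\otimes M')$, and reshape it as $\check X_{aa';\,bb'}=X_{ab,a'b'}$. With $u_{aa'}=M_{aa'}$ and $v_{bb'}=M'_{b'b}$, Cauchy–Schwarz gives

$$
N(M\otimes M')^2=|\langle u|\check X|v\rangle|^2\le\langle u|\,|\check X^\dagger|\,|u\rangle\;\langle v|\,|\check X|\,|v\rangle.
$$

Rearranging indices as in Lemma A.1 bounds the right side by $N(M\otimes M)\,N(M'\otimes M')=N(M)^2N(M')^2$. ∎
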